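# A sharp lower bound for low rank matrix recovery at the critical number of Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $n\times m$ matrix of rank $r$ has $d=r(n+m-r)$ degrees of freedom, and $d+1$ Gaussian measurements determine it almost surely. At exactly $d$ measurements, Krämer's experiments with log-det minimization show both recoveries and failures. We prove that no method can remove the failures. Let $2r\le n\le m$, and let the reference matrix be a product of Gaussian factors, as in those experiments. Then every decoder, regardless of its running time, fails to recover it exactly with probability at least $c\sqrt{n/m}$, where $c>0$ is an absolute constant. If $n\to\infty$ and $n/m\to0$, the least possible failure probability is $(2/\pi+o(1))\sqrt{(n-r)/(m-r)}$. Both the order and this constant are attained by selecting the rank $r$ solution with the smallest product of singular values, which is the rule behind asymptotic log-det minimization.

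## 1. Introduction

Affine rank minimization (ARM) asks for a matrix of least rank among the solutions of a linear system $\mathcal L(X)=y$, where $\mathcal L:\mathbb R^{n\times m}\to\mathbb R^\ell$. In matrix recovery, $y=\mathcal L(X_0)$ comes from a reference $X_0$ in the manifold $V_r$ of rank $r$ matrices, and this particular solution is wanted. We study the critical case
$$\ell=d:=\dim V_r=r(n+m-r),$$
where $\mathcal L$ has independent standard Gaussian entries. Throughout,
$$1\le r\le n/2,\qquad n\le m,\qquad a:=n-r,\qquad b:=m-r,\qquad \kappa:=\frac{2\sqrt{ab}}{a+b}.$$
Thus $r\le a\le b$ and $3\le d\le3ab$, and $\kappa$ lies within a factor $2$ of $\sqrt{n/m}$.

### 1.1. Approaches to recovery from few measurements

Nuclear norm minimization [13] is the standard convex approach. The log-det heuristic [7] and its iteratively reweighted least squares version IRLS-0 [10] often need fewer measurements in practice.

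If running time is ignored, both sides of $\ell=d$ are understood. Eldar, Needell and Plan [6] showed that $d+1$ random measurements identify a fixed matrix; see also [14]. Rong, Wang and Xu [15] proved, for $r\le n/2$, that almost everywhere recovery is impossible for $\ell<d$ and generic for $\ell>d$. A general strong converse below the dimension appears in [1]. At $\ell=d$, a generic operator leaves finitely many candidates [4, 8]. These results do not tell how often the reference can be picked out from among them.

Our question comes from Krämer [9, Experiments 5.1 and 5.2], who ran IRLS-0 at $\ell=d-1$, $d$ and $d+1$. At $\ell=d$, the method often returned the reference. It also often returned an *improvement*, a solution that the log-det objective prefers to the reference. We ask how much of this loss could be avoided by another objective or algorithm.

### 1.2. Asymptotic minimization and decoders

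Write $\det_r(X):=\prod_{i\le r}\sigma_i(X)$. By [9, Theorem 2.4], every limit for $\gamma\searrow0$ of global minimizers of $\log\det(XX^T+\gamma I)$ on $\mathcal L^{-1}(y)$ has minimal rank and, subject to this, the least product of nonzero singular values. By a dimension count, there is almost surely no solution of rank below $r$ in our setting. We therefore call the minimization of $\det_r$ on $V_r\cap\mathcal L^{-1}(y)$ the *log-det rule*.

**Definition 1.1.** A *competitor* is a matrix $X\in V_r\setminus\{X_0\}$ with $\mathcal L(X)=\mathcal L(X_0)$. It is an *improvement* if $\det_r(X)\le\det_r(X_0)$. For fixed $X_0$, let $e_{\det}(X_0)$ be the probability that an improvement exists.

A *decoder* is a measurable function $\widehat X$ of $(\mathcal L,y)$. We set
$$e^\ast:=\inf_{\widehat X}\ \mathbb P\big(\widehat X(\mathcal L,\mathcal L(X_0))\ne X_0\big),\qquad X_0=Y_0Z_0,$$
where $Y_0\in\mathbb R^{n\times r}$ and $Z_0\in\mathbb R^{r\times m}$ are standard Gaussian, independent of each other and of $\mathcal L$.

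This is the reference model of [9]. Ties in $\det_r$ have probability zero by Lemma 2.1 below, so $e_{\det}$ is the failure probability of the log-det rule.

**Theorem 1.2.** *There are absolute constants $c_1,c_2>0$ such that, for $1\le r\le n/2$, $n\le m$ and every $X_0\in V_r$,*
$$c_1\kappa\le e^\ast\le c_2\kappa,\qquad c_1\kappa\le e_{\det}(X_0)\le c_2\kappa .$$
*If $n\to\infty$ and $n/m\to0$, then $e^\ast$ and $e_{\det}(X_0)$ both equal*
$$\Big(\frac2\pi+o(1)\Big)\sqrt{\frac{n-r}{m-r}},$$
*uniformly in $r$ and $X_0$.*

The minimax failure probability over $V_r$ lies between $e^\ast$ and $\sup e_{\det}$, so it satisfies the same statements. For square matrices, every decoder fails with probability at least $c_1$ at every size. This covers IRLS-$p$ with any $p$ and any decline of $\gamma$.

The assumption on the operator cannot be dropped. The $d$ entries in the first $r$ rows and columns determine almost every matrix in $V_r$.

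### 1.3. Contributions and organization of this paper

- In Section 2, we count competitors near the reference. Proposition 2.5 shows that they rarely occur in pairs, with constants independent of $n,m,r$ and $X_0$.
- In Section 3, we show that such a competitor is often at least comparable to the reference in posterior probability. This gives the lower bounds. Corollary 3.5 gives a strictly larger constant for Schatten-$p$ minimization, $0<p\le1$, at fixed rank and fixed singular values that are not all equal.
- In Section 4, we compute the expected number of improvements asymptotically when $a/b$ stays away from $1$. This shows that the lower bounds are sharp.

Two auxiliary proofs are postponed to Appendix A.

## 2. Underlying structure and local behavior

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The standard normal distribution function is $\Phi$. The symbol $\lesssim$ hides constants that depend only on its subscripts. A standard Gaussian $k\times l$ matrix satisfies [5]
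$$\mathbb P\big(\|G\|_2>\sqrt k+\sqrt l+s\big)\le e^{-s^2/2},\qquad s\ge0.\tag{2.1}$$

### 2.1. Coordinates

Fix $X_0$. After rotating and scaling,
$$X_0=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad \Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r),\qquad\|\Sigma^{-1}\|=1 .$$
In particular, $1\le\sigma_r\le\sqrt r$. Up to a null set, $V_r$ is parametrized by $z=(A,B,C)\in\mathbb R^d$ through
$$X(z)=\begin{pmatrix}H&B\\C&q(z)\end{pmatrix}=\begin{pmatrix}I\\P\end{pmatrix}H\begin{pmatrix}I&Q\end{pmatrix},$$
where
$$H=\Sigma+A,\qquad P=CH^{-1},\qquad Q=H^{-1}B,\qquad q(z)=CH^{-1}B.$$
Let $\widehat H$ denote the first $r$ columns of $X$, and put $D=X-X_0$. The factorization gives
$$\rho:=\frac{\det_r(X)}{\det_r(X_0)}=|\det(I+A\Sigma^{-1})|\,\det(I+P^TP)^{1/2}\det(I+QQ^T)^{1/2}.\tag{2.2}$$

Let $T_X$ be the tangent space at $X$, and let $\Pi_X$ project onto the normal space. The volume on $V_r$ is $dX=v\,dz$, where $1/v$ is the product of the cosines of the principal angles between $T_X$ and $T_{X_0}$. The normal spaces give the same product. Each of them is the tensor product of the orthogonal complements of the column and row spaces. Hence
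$$v=\det(I+P^TP)^{b/2}\det(I+QQ^T)^{a/2},\qquad dX=v\,|\det H|^b\,d\widehat H\,dQ.\tag{2.3}$$

### 2.2. Counting competitors

Let $J_X:=|\det(\mathcal L|_{T_X})|$. For a measurable property $\mathcal A$ of $(X,\mathcal L)$, the Kac–Rice formula states that
$$\mathbb E\,\#\{\text{competitors with }\mathcal A\}=\int_{V_r}\frac{\mathbb E[1_{\mathcal A}J_X\mid\mathcal L(D)=0]}{(2\pi)^{d/2}\|D\|^d}\,dX.\tag{2.4}$$
For ordered pairs $(X,X')$ with linearly independent $D,D'$, the corresponding intensity is
$$\frac{\mathbb E[J_XJ_{X'}\mid\mathcal L(D)=\mathcal L(D')=0]}{(2\pi)^d\|D\wedge D'\|^d}.\tag{2.5}$$
Both are instances of the coarea formula; see [2, Chapter 6] and [3, Chapter 13].

Let $\mathbb P_X$ be the law of $\mathcal L$ conditioned on $\mathcal L(D)=0$ and then reweighted by $J_X$. For $t>0$, we always write
$$x:=\frac{2t}{a+b}=\frac{\kappa t}{\sqrt{ab}},\qquad \varphi_x:=(2\pi x^2)^{-d/2}e^{-\|D\|^2/(2x^2)},\qquad \Xi:=\frac{\|\Pi_XD\|}{x^2\sqrt{ab}}.$$

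**Lemma 2.1.** *The expected number of competitors with property $\mathcal A$ is*
$$\kappa\sqrt{2/\pi}\int_0^\infty\!\int_{V_r}\mathbb P_X(\mathcal A)\,\Xi\,\varphi_x\,dX\,dt .$$
*The inner integral equals $\mathbb E[\mathbb P_X(\mathcal A)\,\Xi\,W]$, where $X=X(xg)$ for a standard Gaussian $g=(G_A,G_B,G_C)\in\mathbb R^d$, and $W:=v\,e^{-\|q\|^2/(2x^2)}$.*

*Proof.* The projection onto $D^\perp$ has Jacobian $\|\Pi_XD\|/\|D\|$ on $T_X$. A standard Gaussian $d\times d$ matrix has mean absolute determinant $2^{d/2}\Gamma(\frac{d+1}2)/\sqrt\pi$. So the integrand in (2.4) is $\mathbb P_X(\mathcal A)$ times
$$\frac{\Gamma(\frac{d+1}2)\|\Pi_XD\|}{\pi^{(d+1)/2}\|D\|^{d+1}}=\sqrt{2/\pi}\int_0^\infty\|\Pi_XD\|\,\varphi_x\,\frac{dx}{x^2}.$$
Now substitute $t$ for $x$ and use $\|D\|^2=\|z\|^2+\|q\|^2$. ∎

### 2.3. Local expansion

Set
$$\zeta:=\operatorname{tr}(G_A\Sigma^{-1}),\qquad\Theta:=G_C\Sigma^{-1}G_B/\sqrt{ab},\qquad\xi:=\|\Theta\|.$$
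Then $\zeta$ is standard normal and independent of $\xi$. Conditioning on $G_C$ gives $\mathbb E\xi^2=1$ and $\operatorname{Var}(\xi^2)\le6/b+2/a\le8/a$. By Hölder's inequality,
$$1/3\le\mathbb E\xi\le1,\qquad \mathbb E\xi\to1\quad\text{as }n\to\infty.\tag{2.6}$$

The symbols $o_P$ and $O_P$ refer to the randomness in $g$, with matrices measured in Frobenius norm. We regard $a\times b$ matrices as lower right blocks of $n\times m$ matrices.

**Lemma 2.2.** *Along any sequence of $(n,m,r,\Sigma,t)$ with $t$ bounded and $x\to0$, the matrix $X=X(xg)$ satisfies:*

1. $\log|\det(I+A\Sigma^{-1})|=x\zeta+O_P(x^2)$ *and* $\|Q\|^2=x^2\big(b+o_P(b)+O_P(\sqrt b)\big)$.
2. $x^{-1}\log\rho=\zeta+t+o_P(1)$ *and* $\log v=\kappa^2t^2+o_P(1)$.
3. *Both $\Pi_{X_0}D$ and $-\Pi_XD$ equal $x^2\sqrt{ab}\,(\Theta+o_P(1))$.*
4. $\Xi=\xi+o_P(1)$ *and* $W=e^{\kappa^2t^2/2}+o_P(1)$.

*Proof.* Note that $xb\le2t$, so $x\sqrt b\to0$. Expand $\det(I+A\Sigma^{-1})$ into principal minors. These are orthogonal in $L^2$, and those of order $k$ have total second moment at most $x^{2k}$. This gives the first claim.

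Since $\mathbb E\|A\Sigma^{-1}\|^2=x^2r\to0$, both $H^{-1}$ and $H^{-1}\Sigma H^{-1}$ equal $\Sigma^{-1}+o_P(1)$. Given $A$, the variable $\|Q\|^2$ has mean $x^2b\|H^{-1}\|^2$ and variance at most $2x^4b\|H^{-1}\|^4$. The same holds for $P$ with $a$ in place of $b$. Together with (2.2) and (2.3), this proves parts 1 and 2.

We have $\Pi_{X_0}D=CH^{-1}B$. The matrices $X$ and $X_0-P\Sigma Q$ lie in $T_X$, so
$$-\Pi_XD=\Pi_X(CH^{-1}\Sigma H^{-1}B).$$
The operator norm of $\Pi_X-\Pi_{X_0}$ is at most $\|P\|+\|Q\|=o_P(1)$. Part 3 follows because $\mathbb E\|G_CFG_B\|^2=ab\|F\|^2$ for fixed $F$.

Finally, $\|q\|^2/x^2=\kappa^2t^2\xi^2+o_P(1)$. The standard deviation of $\kappa^2t^2\xi^2$ is at most $x^2b\sqrt{8a}\to0$. This gives part 4. ∎

An arbitrary decoder may also exploit the Jacobians $J_X$. Near the reference, they barely distinguish the candidates.

**Lemma 2.3.** *If in addition $\kappa t\to0$, then $\xi\cdot\mathbb P_X(J_X>e^\varepsilon J_{X_0})=o_P(1)$ for every $\varepsilon>0$.*

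*Proof.* See Appendix A. ∎

### 2.4. Pairs of nearby competitors

Let $\mu:=\sqrt{ab}/d$. For a subspace $E\subset\mathbb R^d$, let $\Lambda(E)\ge1$ be minimal such that the second and third derivatives of $q|_E$, as multilinear maps, have norm at most $\Lambda(E)\mu$ on $\{\|z\|\le1/4\}$.

**Lemma 2.4.** *For a uniformly random line or plane $E$ and every $k\ge2$, we have $\mathbb E\Lambda(E)^k\lesssim_k1$.*

*Proof.* See Appendix A. ∎

For $u>0$ and $0<\eta<1$, put $R:=u/(\mu\sqrt d)\le\sqrt3\,u$. Let $\mathcal G(u,\eta)$ be the set of $z=(A,B,C)\ne0$ with
$$\|z\|\le R,\qquad v(z)\le2,\qquad\|C\Sigma^{-1}B\|\ge\eta\mu\|z\|^2,\qquad\Lambda(\operatorname{span}z)\le1/\eta .$$

**Proposition 2.5.** *For $u\le\eta^2/8$, the number $N$ of competitors with coordinates in $\mathcal G(u,\eta)$ satisfies $\mathbb E[N(N-1)]\lesssim_\eta u^3$.*

*Proof.* Since $2r\le n$, almost every $X\in V_r$ has $\operatorname{rank}((1-s)X_0+sX)=2r$ for all $s\ne0,1$. So almost surely no two competitors have parallel $D,D'$, and (2.5) applies.

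The projection onto $\{D,D'\}^\perp$ has Jacobian $\|\Pi_XD\wedge\Pi_XD'\|/\|D\wedge D'\|$ on $T_X$. A standard Gaussian determinant has second moment $d!$. By Cauchy–Schwarz,
$$\mathbb E[N(N-1)]\le\frac{4\,d!}{(2\pi)^d}\iint_{\mathcal G^2}\frac{\|\Pi_XD\wedge\Pi_XD'\|\,\|\Pi_{X'}D\wedge\Pi_{X'}D'\|}{\|D\wedge D'\|^{d+2}}\,dz\,dz'.\tag{2.7}$$
Write $z=\lambda e$ and $z'=\lambda'e+\tau f$, where $(e,f)$ is orthonormal, $\lambda,\tau\in(0,R]$ and $|\lambda'|\le R$. With $d(e,f)$ the uniform probability measure,
$$\frac{d!}{(2\pi)^d}\,dz\,dz'=\frac{d(d-1)}\pi\,\lambda^{d-1}\tau^{d-2}\,d\lambda\,d\lambda'\,d\tau\,d(e,f).$$
We abbreviate
$$\Lambda=\Lambda(\operatorname{span}(e,f)),\qquad\delta=\|z-z'\|,\qquad\omega=|\lambda'(\lambda'-\lambda)|,\qquad h=u\omega/R .$$

*Denominator.* Put $w=q(z')-(\lambda'/\lambda)q(z)$. Then $D\wedge D'=(\lambda e+q(z))\wedge(\tau f+w)$, so
$$\|D\wedge D'\|\ge\lambda\tau(1+\beta^2/d)^{1/2},\qquad\beta:=\sqrt d\,\|w\|/\tau.$$
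The difference $q(\lambda'e)-(\lambda'/\lambda)q(\lambda e)$ is $\lambda'(\lambda'-\lambda)$ times the divided difference of $s\mapsto q(se)$ at $0,\lambda,\lambda'$. Since $z\in\mathcal G$, this divided difference has norm at least $\eta\mu-\mu R/(2\eta)\ge\eta\mu/2$.

Moreover, $\|q(z')-q(\lambda'e)\|\le\Lambda\mu R\tau$, because $q'(0)=0$. Thus $\beta\ge\eta h/(2\tau)-\Lambda u$. As $d\ge3$, Bernoulli's inequality gives
$$(1+\beta^2/d)^{-(d+2)/2}\le(1+\beta^2/5)^{-5/2}\lesssim_\eta\Lambda^5\Big(\frac\tau{\tau+h}\Big)^5.\tag{2.8}$$

*Numerator.* Label the triangle $\{0,z,z'\}$ as $z_1,z_2,z_3$, and let $\vartheta$ be its angle at $z_1$. Write $z_j-z_1=l_je_j$ with unit vectors $e_j$, for $j=2,3$. Modulo $T_{X(z_1)}$, the chord $X(z_j)-X(z_1)$ equals the Taylor remainder $l_j^2U_j$, where
$$U_j=\int_0^1(1-s)\,q''(z_1+sl_je_j)[e_j,e_j]\,ds.$$
We have $\|U_j\|\le\Lambda\mu$ and $\|U_2-U_3\|\lesssim\Lambda\mu(\sin\vartheta+\|z_2-z_3\|)$. Also, $l_2l_3\sin\vartheta=\lambda\tau$. The wedge product of the normal parts of the two chords therefore has norm
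$$\lesssim\Lambda^2\mu^2\,l_2l_3\,(\lambda\tau+\lambda\|z'\|\delta).$$
Apply this with $z_1=z$ and with $z_1=z'$. Since $\delta\le2R$ and $\|z'\|\delta\le\omega+4R\tau\lesssim\tau+h$, the numerator in (2.7) is
$$\lesssim\Lambda^4\mu^4\lambda^3\|z'\|\delta^2(\tau+\|z'\|\delta)^2\lesssim\Lambda^4\mu^4\lambda^3R(\omega+R\tau)(\tau+h)^2.\tag{2.9}$$

*Integration.* Insert (2.8) and (2.9) into (2.7). Using $d^2\mu^4=(u/R)^4$ and $\mathbb E\Lambda^9\lesssim1$, we obtain
$$\mathbb E[N(N-1)]\lesssim_\eta\frac{u^4}{R^3}\int_0^R\!\int_{-R}^R\!\int_0^R\frac{\omega+R\tau}{(\tau+h)^2}\,d\tau\,d\lambda'\,d\lambda .$$
The innermost integral is at most $R/u+R\log(1+R^2/(u\omega))$. The logarithmic singularities are integrable, so the triple integral is $\lesssim R^3/u$. ∎

## 3. Lower bounds

We consider sequences of instances $(n,m,r,X_0)$ and cutoffs $T>0$ of two kinds:

- **(I)** $n\to\infty$, $n/m\to0$, and $T$ is fixed.
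- **(II)** The instances are arbitrary, and $T\to0$.

In both cases $\kappa T\to0$, and Lemmas 2.2 and 2.3 apply at $t=sT$ for fixed $s\in(0,1)$. Case (I) will give the sharp constant and case (II) the bound for all sizes.

### 3.1. Existence of competitors

**Proposition 3.1.** *In either case, suppose that $\liminf\mathbb E[\xi\,\mathbb P_X(\mathcal A)]\ge\beta(s)$ at $t=sT$ for each $s\in(0,1)$, where $\beta\ge0$ is continuous. Then*
$$\liminf\frac{\mathbb P(\text{some competitor has property }\mathcal A)}{\kappa T}\ge\sqrt{2/\pi}\int_0^1\beta(s)\,ds.$$

*Proof.* Fix $\eta\in(0,1)$ and take $\mathcal G=\mathcal G(\kappa T/\eta,\eta)$. We check its four conditions at $z=xg$.

- If the first fails, then $\|g\|>\sqrt d/\eta$. This has probability at most $\eta^2$.
- The second fails with probability $o(1)$, by Lemma 2.2.
- If the third fails, then $\xi<\eta\|g\|^2/d$.
- The fourth fails with probability $O(\eta^2)$, by Lemma 2.4.

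Since $\mathbb E\xi^2=1$, it follows that $\mathbb E[\xi\,1_{xg\notin\mathcal G}]\le O(\eta)+o(1)$. Lemma 2.2 also gives $\mathbb E(\xi-\Xi W)_+\to0$.

Let $N'$ count the competitors in $\mathcal G$ with property $\mathcal A$. By Lemma 2.1 and Fatou's lemma,
$$\liminf\frac{\mathbb EN'}{\kappa T}\ge\sqrt{2/\pi}\int_0^1\beta(s)\,ds-O(\eta).$$
Now $\mathbb P(N'\ge1)\ge\mathbb EN'-\mathbb E[N'(N'-1)]$. The last term is $O_\eta((\kappa T)^3)$ by Proposition 2.5. Let $\eta\to0$. ∎

### 3.2. Posterior weights

Let $\psi$ be the density of $Y_0Z_0$ with respect to $dX$, and put $w(X):=\psi(X)/J_X$.

**Lemma 3.2.** *For $X_0=Y_0Z_0$,*
$$e^\ast\ge\mathbb P\big(\text{some competitor has }w(X)>w(X_0)\big),$$
$$3e^\ast\ge\mathbb P\big(\text{some competitor has }w(X)\ge w(X_0)/2\big).$$

*Proof.* By the area formula, the conditional law of $X_0$ given $(\mathcal L,y)$ is proportional to $w$ on the almost surely finite set $V_r\cap\mathcal L^{-1}(y)$. Order its probabilities as $w_1\ge w_2\ge\dots$. Every decoder has conditional error at least $\sum_{i\ge2}w_i$. The first event has conditional probability at most this sum. The second has conditional probability at most this sum plus $2w_2$. ∎

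**Lemma 3.3.** *Fix $\delta\in(0,1)$. For every $(n,m,r)$ there is a set $\mathcal R_\delta\subset V_r$ with $\mathbb P(Y_0Z_0\in\mathcal R_\delta)\ge1-\delta$ such that the following holds. In cases (I) and (II), with $X_0\in\mathcal R_\delta$, $t=sT$ and $X=X(xg)$,*
$$\log\frac{\psi(X)}{\psi(X_0)}\ge-2t(\zeta+t)+o_P(1).$$
*Here $\psi$ is evaluated after undoing the scaling of Section 2.1.*

*Proof.* The factorizations of $X$ are $Y=\widehat HM^{-1}$ and $Z=M\begin{pmatrix}I&Q\end{pmatrix}$ with $M\in GL_r$. In these variables, $dY\,dZ=|\det M|^{b-n}\,d\widehat H\,dM\,dQ$. By (2.3),
$$\psi(X)=\frac{\text{const}}{v\,|\det H|^b}\int|\det M|^{b-n}\,e^{-(\|\widehat HM^{-1}\|^2+\|M\|^2+\|MQ\|^2)/2}\,dM.$$
At $X=X_0$, the normalized integrand is the conditional law of the factors. Let $F_1$ and $F_2$ be the means of $\Sigma(M^TM)^{-1}\Sigma$ and $M^TM$ under this law. Then
$$\|F_1\|_2\le\mathbb E[\|Y_0\|_2^2\mid X_0],\qquad\|F_2\|_2\le\mathbb E[\|Z_0\|_2^2\mid X_0].$$
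By (2.1), $\mathbb E\|Y_0\|_2^2\lesssim n$ and $\mathbb E(\|Z_0\|_2^2-m)_+\lesssim\sqrt{rm}$. Markov's inequality provides a set $\mathcal R_\delta$ on which
$$\|F_1\|_2=O_\delta(n),\qquad\|F_2\|_2\le m+O_\delta(\sqrt{rm}).$$
Jensen's inequality under the same conditional law gives
$$\begin{aligned}-\log\frac{\psi(X)}{\psi(X_0)}\le{}&\log v+b\log|\det(I+A\Sigma^{-1})|+\tfrac12\|F_2\|_2\|Q\|^2\\&+\operatorname{tr}(F_1A\Sigma^{-1})+\tfrac12\|F_1\|_2\big(\|A\Sigma^{-1}\|^2+\|C\Sigma^{-1}\|^2\big).\end{aligned}$$
With $F_1,F_2$ held fixed, the right side is unchanged by a common scaling of $X$ and $X_0$. So Lemma 2.2 applies.

The term $\log v$ is $o_P(1)$. The second line is $O_P(xn+x^2n^2)$, and $xn\to0$ in both cases. In case (I), $xb\to2t$ and $m/b\to1$, so the other two terms sum to at most $2t\zeta+2t^2+o_P(1)$. In case (II), they are $O_P(t)=o_P(1)$. ∎

### 3.3. Failure probabilities

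**Theorem 3.4.** *The lower bounds in Theorem 1.2 hold, including the asymptotic ones.*

*Proof.* In case (I), let $\mathcal A$ be the property $\rho<1$. By Lemma 2.2 and (2.6), Proposition 3.1 applies with $\beta(s)=\Phi(-sT)$. Letting $T\to\infty$ gives
$$\liminf\frac{e_{\det}(X_0)}\kappa\ge\sqrt{2/\pi}\int_0^\infty\Phi(-t)\,dt=\frac1\pi .$$

Next let $X_0\in\mathcal R_\delta$, and let $\mathcal A$ be $w(X)>w(X_0)$. On the event $\zeta+t<-\varepsilon$, Lemmas 2.3 and 3.3 give $\xi(1-\mathbb P_X(\mathcal A))=o_P(1)$. As $\varepsilon>0$ is arbitrary, the same $\beta$ is admissible. The sequence of references was arbitrary, so the resulting bound is uniform on $\mathcal R_\delta$. Lemma 3.2 gives $\liminf e^\ast/\kappa\ge(1-\delta)/\pi$. Now let $\delta\to0$ and note that $\kappa\sim2\sqrt{a/b}$.

In case (II), the property $\rho<1$ admits $\beta=1/6$. For $X_0\in\mathcal R_{1/2}$, the property $w(X)\ge w(X_0)/2$ admits $\beta=1/3$, again by Lemmas 2.3 and 3.3.

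For either property, let $\alpha$ be the probability that some competitor has it. Suppose that $\alpha/\kappa\to0$ along a sequence of admissible instances. Then we can choose $T\to0$ with $\alpha/(\kappa T)\to0$, contradicting Proposition 3.1. Hence $\alpha\gtrsim\kappa$ uniformly. This bounds $e_{\det}$ directly and $e^\ast$ through the second part of Lemma 3.2. ∎

The experiments in [9] favor the weight strength $p=0$. The same argument gives a corresponding statement for global minimizers.

**Corollary 3.5.** *Fix $r$, $\Sigma$ and $0<p\le1$, and let $n\to\infty$ with $n/m\to0$. The probability that $X_0$ does not minimize $\sum_i\sigma_i(X)^p$ on $\mathcal L^{-1}(y)$ is at least $(\chi-o(1))\kappa/\pi$, where*
$$\chi:=\frac{\|\Sigma^{p-1}\|\,\|\Sigma^{-1}\|}{\operatorname{tr}\Sigma^{p-2}}.$$
*We have $\chi>1$ unless $\sigma_1=\dots=\sigma_r$.*

*Proof.* The nonzero squared singular values of $X(xg)$ are the eigenvalues of
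$$\widehat H^T\widehat H(I+QQ^T)=\Sigma^2+x(\Sigma G_A+G_A^T\Sigma+2tI)+o_P(x).$$
So the objective changes by $px\big(\operatorname{tr}(\Sigma^{p-1}G_A)+t\operatorname{tr}\Sigma^{p-2}\big)+o_P(x)$. Apply Proposition 3.1 with $\beta(s)=\Phi(-sT/\chi)$ and let $T\to\infty$. The last claim follows from Cauchy–Schwarz. ∎

## 4. Global behavior of the log-det rule

For the upper bounds, we must show that distant improvements are negligible.

### 4.1. A Gaussian representation

Put $\Delta:=\det(I+QQ^T)^{1/2}$ and
$$V:=\begin{pmatrix}I\\Q^T\end{pmatrix}(I+QQ^T)^{-1/2},\qquad Y:=XV,\qquad S:=(I+QQ^T)^{-1/2}Q .$$
Lebesgue measure on $\mathbb R^{r\times b}$, written in squared singular values $\lambda_i$, is a constant times
$$\prod_i\lambda_i^{(b-r-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda\tag{4.1}$$
times the uniform measure on the singular vectors [11]. This gives $dS=\Delta^{-(m+1)}dQ$. Since $Y=\widehat H(I+QQ^T)^{1/2}$, formula (2.3) becomes
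$$dX={\det}_r(X)^b\Delta^{-m}\,dY\,dQ={\det}_r(X)^b\Delta\,dY\,dS.\tag{4.2}$$
Also, $\|D\|^2=\|Y-X_0V\|^2+\|\Sigma S\|^2$. Consequently, the measure
$$d\nu_x:=\rho^{-b}\Delta^{-1}\varphi_x\,dX$$
is the law of
$$S=x\Sigma^{-1}G,\qquad Y=X_0V+xG',\tag{4.3}$$
restricted to $\|S\|_2<1$. Here $G\in\mathbb R^{r\times b}$ and $G'\in\mathbb R^{n\times r}$ are independent standard Gaussians. In particular, $\nu_x$ has mass at most $1$.

Define $K:=\sum_i\min(1,bx^2/\sigma_i^2)$. Then $\min(1,bx^2)\le K\le\min(b,bx^2)$.

**Lemma 4.1.** *There is an absolute constant $c_0$ such that, for sufficiently large $b$ and all $x>0$,*
$$\int\Xi^6\,d\nu_x\lesssim(1+t)^6,\qquad\int\Delta^{3/2}\,d\nu_x\le2\,b^{c_0K}\min(1,\sqrt r/x)^b.$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the range of $Y$. Then
$$\|\Pi_XD\|=\|\Pi X_0(I-VV^T)\|=\|\Pi X_0VQ\|\le x\|G'Q\|.$$
If $\|S\|\le1/2$, then $\|Q\|\le2\|S\|$. The $L^6$ norm of $\|\Pi_XD\|$ on this set is therefore $\lesssim x^2\sqrt{nb}$. On the complement, use $\|\Pi_XD\|\le\|\Sigma S\|\le4x\|G\|\|S\|^2$, whose $L^6$ norm is $\lesssim x^3b\sqrt{rb}$. The first bound follows from $r\le a$, $n\le2a$ and $xb\le2t$.

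For the second bound, note that $\Delta^{3/2}=\prod_i(1-\lambda_i)^{-3/4}$, where the $\lambda_i$ are the eigenvalues of $SS^T$. Put $\varepsilon=1/(2b^2)$ and define $h:[0,1]\to[0,1-\varepsilon^4]$ by
$$(1-h(\lambda))^{1/4}=\varepsilon+(1-\varepsilon)(1-\lambda)^{1/4}.$$
Then $h(0)=0$, $h(\lambda)\le\lambda$, $h'\ge1-\varepsilon$, and $(1-h)^{-3/4}h'=(1-\varepsilon)(1-\lambda)^{-3/4}$.

Substitute $h(\lambda_i)$ for each $\lambda_i$, keeping the singular vectors fixed. The Gaussian factor $e^{-\|\Sigma S\|^2/(2x^2)}$ does not decrease. By (4.1), the other factors together are multiplied by at least $(1-\varepsilon)^{rb}\ge1/2$. So at least half of the integral comes from the set $\max_i\lambda_i\le1-\varepsilon^4$. On this set, convexity gives $\Delta^{3/2}\le e^{L\|S\|^2}$ with $L\lesssim\log b$.

The rows $s_i$ of $x\Sigma^{-1}G$ are independent, and $\|S\|_2<1$ requires $\|s_i\|<1$. For large $b$,
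$$\mathbb E\big[e^{L\|s_i\|^2}1_{\|s_i\|<1}\big]\le\begin{cases}e^{2Lbx^2/\sigma_i^2},&bx^2\le\sigma_i^2,\\ e^L\min(1,\sigma_i/x)^b,&bx^2>\sigma_i^2.\end{cases}$$
Multiply these bounds and use $\sigma_r\le\sqrt r$. ∎

### 4.2. Distant improvements

**Lemma 4.2.** *Let $a\le(1-\varepsilon)b$ for a fixed $\varepsilon>0$. There is $c=c(\varepsilon)>0$ such that, for sufficiently large $b$ and all $t>0$,*
$$F(t):=\int_{\rho\le1}\Xi\,\varphi_x\,dX\lesssim(1+t)\,e^{-c\min(t^2,b)}\min(1,b^{3/2}/t)^{b/4}.$$

*Proof.* The constant $c$ may decrease from line to line. Put
$$k=\lceil(a+b)/2\rceil,\qquad j=k-a,\qquad l=\lceil(b-k)/2\rceil.$$
For large $b$, we have $j\ge l\ge\varepsilon b/6$.

Let $X_1$ consist of the first $r+k$ columns of $X$. An index $1$ marks the quantities belonging to this smaller format. Write $X=\begin{pmatrix}X_1&UE\end{pmatrix}$, where $U$ is an orthonormal basis of the range of $X_1$. The transposed version of (4.2) gives $dX=(\rho/\rho_1)^a\,dX_1\,dE$. Therefore
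$$\int_{\rho\le1}\varphi_x\,dX\le\int\rho^{-k}\varphi_x\,dX=\int\mathbb E\det\Big(I+\sum_{i=1}^r\frac{x^2g_ig_i^T}{\sigma_i(X_1)^2}\Big)^{-j/2}\Delta_1\,d\nu_{x,1},\tag{4.4}$$
with independent standard Gaussian vectors $g_i\in\mathbb R^{b-k}$.

Use (4.3) for $X_1$, and let $\tau=4\max(1,K^{1/4})$. By (2.1), the event $\|G'\|_2>\tau\sqrt b$ has probability at most $e^{-b\max(1,\sqrt K)}$. It is independent of $G$, which determines $\Delta_1$ and the restriction in (4.3). Outside this event, $\sigma_i(X_1)\le\sigma_i+x\tau\sqrt b$, so
$$\frac{x^2}{\sigma_i(X_1)^2}\ge\theta_i:=\frac{\min(1,bx^2/\sigma_i^2)}{4\tau^2b}.$$

Replace the coefficients in (4.4) by the $\theta_i$ and keep only the $\min(r,l)$ largest. These carry at least the fraction $\varepsilon/6$ of $\sum_i\theta_i$. Add the corresponding rank one terms one at a time. The orthogonal complement of the earlier vectors always has dimension at least $l$. So each step multiplies the determinant by at least $1+\theta_i\chi_l^2$, where $\chi_l^2$ is conditionally chi-squared with $l$ degrees of freedom.

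Since $j\ge l$ and $l\theta_i\le1$, the arithmetic-geometric mean inequality gives
$$\mathbb E(1+\theta_i\chi_l^2)^{-j/2}\le\big(\mathbb E(1+l\theta_i\chi_1^2)^{-1/2}\big)^l\le e^{-cl^2\theta_i}.$$
Together with Lemma 4.1 in the smaller format, this yields
$$\int_{\rho\le1}\varphi_x\,dX\le4\,b^{c_0K}e^{-cb\min(K,\sqrt K)}\min(1,\sqrt r/x)^k.$$

On $\{\rho\le1\}$ we have $\varphi_x\,dX\le\Delta\,d\nu_x$. Hölder's inequality therefore gives
$$F(t)\le\Big(\int_{\rho\le1}\varphi_x\,dX\Big)^{1/2}\Big(\int\Xi^6\,d\nu_x\Big)^{1/6}\Big(\int\Delta^{3/2}\,d\nu_x\Big)^{1/3}.$$
Since $K\le b$, we have $K\log b=o(b\min(K,\sqrt K))$. So the powers of $b^K$ are absorbed by the exponential. Finally, $x\ge t/b$ implies $b\min(K,\sqrt K)\ge\min(t^2,b)$ and $\sqrt r/x\le b^{3/2}/t$. ∎

### 4.3. The expected number of improvements

**Theorem 4.3.** *If $m\to\infty$ and $\limsup a/b<1$, then, uniformly in $X_0$,*
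$$\mathbb E\,\#\{\text{improvements}\}=\frac{\mathbb E\xi+o(1)}\pi\,\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
*Here $\mathbb E\xi\le1$, and $\mathbb E\xi\to1$ if also $n\to\infty$.*

*Proof.* Passing to subsequences, assume that $2b/(a+b)\to\alpha$. Then $\kappa^2\to\alpha(2-\alpha)<1$. Fix $t$. By Lemma 2.2, the density of $\nu_x$ with respect to the law of $X(xg)$ is
$$W':=W\rho^{-b}\Delta^{-1}=\exp\big(-\alpha t\zeta-\alpha^2t^2/2\big)+o_P(1).$$
The limit has mean $1$, while $\mathbb EW'\le1$. Hence $W'$ is uniformly integrable.

We have $K=O(1/b)$, so Lemma 4.1 and Hölder's inequality bound $\mathbb E[(\Xi\Delta)^{6/5}W']$. A second application of Hölder's inequality shows that $1_{\rho\le1}\Xi W\le\Xi\Delta W'$ is uniformly integrable. Lemma 2.2 now gives
$$F(t)=\mathbb E\xi\cdot e^{\kappa^2t^2/2}\Phi(-t)+o(1).$$
By Lemma 4.2, $F$ has an integrable majorant on $t\le\sqrt b$ that is independent of the instance. Its integral over $t>\sqrt b$ is $O(b^3e^{-cb})$. So we may pass to the limit in Lemma 2.1.

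Expanding the exponential and using $\int_0^\infty t^{2k}\Phi(-t)\,dt=2^kk!/(\sqrt{2\pi}\,(2k+1))$, we find
$$\kappa\sqrt{2/\pi}\int_0^\infty e^{\kappa^2t^2/2}\Phi(-t)\,dt=\frac1\pi\sum_{k\ge0}\frac{\kappa^{2k+1}}{2k+1}=\frac1\pi\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
The error is $o(\kappa)$, and the logarithm is at least $\kappa$. The statements about $\mathbb E\xi$ are (2.6). ∎

*Proof of Theorem 1.2.* The lower bounds are Theorem 3.4. If $\kappa\to0$, then $m\to\infty$, and Theorem 4.3 with Markov's inequality gives
$$\sup_{X_0}e_{\det}(X_0)\le(1+o(1))\,\kappa/\pi.$$
Thus $e_{\det}\le\kappa$ whenever $\kappa$ is below an absolute constant. For larger $\kappa$, the bound $e_{\det}\le1$ suffices. The log-det rule is a decoder, so $e^\ast\le\sup e_{\det}$. ∎

## 5. Conclusions and outlook

For $r\le n/2$ and Gaussian measurements, the failures at $\ell=d$ belong to the recovery problem itself. In the reference model of [9], replacing the log-det rule can reduce their probability by at most a constant factor. When $n\to\infty$ and $n/m\to0$, it gains nothing to first order.

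The lower bounds concern exact recovery, and the competitors that cause them lie near the reference. The upper bounds concern global minimizers; we do not show that IRLS-0 finds them. For square matrices, we prove that the optimal failure probability stays above a positive constant, but we do not determine its value. Lemma 3.2 suggests that the Jacobian $J_X$ should then enter an optimal objective.

## Appendix A. Remaining proofs

*Proof of Lemma 2.3.* For a $d$-dimensional subspace $E$, write $j_E=|\det(\mathcal L|_E)|$. If $E$ and $E_0$ have principal angles $\theta=(\theta_i)$, we claim that
$$\mathbb E|j_E-j_{E_0}|\le\sqrt{\pi/2}\;\|\theta\|\;\mathbb Ej_E.\tag{A.1}$$
We use the Gaussian rotation argument of Maurey and Pisier [12]. In principal bases, the two restrictions of $\mathcal L$ have the joint law of $G(0)$ and $G(1)$. Here $G(s)$ has columns $\cos(s\theta_i)g_i+\sin(s\theta_i)g_i'$, with independent standard Gaussian vectors $g_i,g_i'$.

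The derivative of $G(s)$ is a standard Gaussian matrix independent of $G(s)$, multiplied by $\operatorname{diag}\theta$. For a further independent standard Gaussian vector $h$, and with $\operatorname{cof}$ the cofactor matrix,
$$\begin{aligned}\mathbb E\Big|\frac d{ds}\det G(s)\Big|&=\sqrt{2/\pi}\;\mathbb E\|\operatorname{cof}(G)\operatorname{diag}\theta\|\le\mathbb E\|\operatorname{cof}(G)\operatorname{diag}(\theta)h\|\\&\le\|\theta\|\,\mathbb E\|\operatorname{cof}(G)e_1\|=\sqrt{\pi/2}\,\|\theta\|\,\mathbb E|\det G|.\end{aligned}$$
The first inequality uses $\mathbb E\|Mh\|\ge\sqrt{2/\pi}\,\|M\|$ for fixed $M$. The second uses the rotation invariance of $G$. Integrating over $s$ proves (A.1).

Now let $E$ and $E_0$ be the projections of $T_X$ and $T_{X_0}$ onto $D^\perp$. Given $\mathcal L(D)=0$, the operator is standard Gaussian on $D^\perp$, and
$$\frac{J_X}{J_{X_0}}=\frac{\|\Pi_XD\|}{\|\Pi_{X_0}D\|}\cdot\frac{j_E}{j_{E_0}}.$$
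It suffices to work on $\{\xi\ge\eta\}$ for a fixed $\eta>0$. There the first factor tends to $1$ in probability, by Lemma 2.2.

The projector onto $E$ is the projector onto $T_X$, plus the projector onto the line through $\Pi_XD$, minus the projector onto the line through $D$. The same holds for $E_0$ and $X_0$. The projectors onto the two normal lines differ by $o_P(1)$, by Lemma 2.2. If $\vartheta_i$ are the principal angles between the tangent spaces, the squared distance between the tangent projectors is
$$2\sum_i\sin^2\vartheta_i\le4\log v=o_P(1).$$
Hence $\|\theta\|=o_P(1)$. By (A.1), for every $\varepsilon\in(0,1)$,
$$\mathbb P_X\big(j_{E_0}<(1-\varepsilon)j_E\big)\le\frac{\mathbb E|j_E-j_{E_0}|}{\varepsilon\,\mathbb Ej_E}=o_P(1).$$
This proves the lemma. ∎

*Proof of Lemma 2.4.* It suffices to treat planes. Let $(A_i,B_i,C_i)$, $i=1,2$, be a uniformly random orthonormal pair, and expand
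$$q=\sum_{l\ge0}(-1)^l\,C\Sigma^{-1}(A\Sigma^{-1})^lB$$
on its span. The $l$-th term is a sum of $2^{l+2}$ monomials of degree $l+2$ in the two coordinates. Each coefficient has the form $\pm C_iFB_j$, where $F$ depends only on $A_1,A_2$ and satisfies $\|F\|\le1$.

The law of the pair is invariant under separate rotations of the blocks $\mathbb R^{ra}$ and $\mathbb R^{rb}$. So, given $F$, $\|C_i\|$ and $\|B_j\|$, the directions $\overline C$ and $\overline B$ of $C_i$ and $B_j$ are independent and uniform.

For fixed $F$, the $L^k$ norm of $\|G_CFG_B\|$ is $\lesssim_k\sqrt{ab}$. The Gaussian radii are independent of the directions and have $L^k$ norms at least $\sqrt{ra}$ and $\sqrt{rb}$. Hence $\|\overline CF\overline B\|$ has $L^k$ norm $\lesssim_k1/r$. The product $\|C_i\|\|B_j\|$ has $L^k$ norm $\lesssim_k\sqrt{ra/d}\,\sqrt{rb/d}$. Thus every coefficient has $L^k$ norm $\lesssim_k\mu$.

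On the disc of radius $1/4$, the second and third derivatives of a monomial of degree $l+2$ have norm $\lesssim(l+2)^34^{-l}$. Since $\sum_l(l+2)^32^{-l}$ converges, Minkowski's inequality completes the proof. ∎
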